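\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Cset}{\mathsf{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\brho}{\boldsymbol{\rho}}

\begin{document}

\title[Convergence of adaptive parallel tempering]{A short proof of
convergence for the adaptive parallel tempering algorithm}
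\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive parallel tempering algorithm of Miasojedow, Moulines and
Vihola learns its temperatures and its random-walk proposals while it
runs. Its authors proved a strong law of large numbers and the almost
sure convergence of the temperatures. We deduce both theorems from one
elementary law of large numbers for weighted averages. The proof is
self-contained. It uses no geometric ergodicity, no solution of the
Poisson equation, no Lipschitz estimate for the kernels and no general
theorem on stochastic approximation. It also removes the moment condition
on the initial state, and identifies the limit when the desired
temperatures violate the constraints.
\end{abstract}

\maketitle

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation under a density
$\pi$ on $\R^d$ by an average along a simulated path. If $\pi$ has
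distant modes, a random-walk Metropolis path seldom travels between them.
Parallel tempering therefore runs several chains, aimed at flattened
densities proportional to $\pi^\beta$, and lets neighbouring chains
exchange their states.

The user must then supply a temperature and a proposal distribution for
each chain. Scaling arguments suggest spacing the temperatures so that
exchanges succeed at a prescribed rate \cite{arr}, and the proposals can
be learnt from past states \cite{hst}. Miasojedow, Moulines and Vihola
\cite{mmv} perform both adjustments during the simulation. Their main
results are a strong law of large numbers and the convergence of the
temperatures to the unique schedule with the prescribed rate
\cite[Theorems 5 and 10, Proposition 7]{mmv}.

The proofs in \cite{mmv} follow the Poisson equation method
\cite{bmp,am}. They establish geometric ergodicity uniformly in the
parameter, then Lipschitz continuity in a weighted norm of the kernels and
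of the Poisson solutions, and conclude by two general theorems, one from
\cite{fmp} and one from \cite{ky}. The strong law for other swap
strategies is obtained in the same way in \cite{lm}, and the regularity of
Poisson solutions is revisited in \cite{care}. Laitinen and Vihola
\cite{lv} give an elementary account of the method. Their main development
concerns uniformly ergodic kernels with a common target, and they do not
prove convergence of the parameter. Atchad\'e and Fort \cite{af} avoid the
regularity of Poisson solutions by means of resolvents, again for a common
target.

The Poisson equation gives more precision than either theorem needs. Along
the path of the algorithm, a bounded function $F$ has asymptotically the
same averages as $\bP F$, where $\bP$ is the current kernel. It therefore
has the same averages as $m^{-1}\sum_{j<m}\bP^jF$, which is nearly
constant by a maximum principle. Since $m$ stays fixed while time tends to
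infinity, plain continuity of the kernels in the supremum norm is enough.
We run this argument once, for a general weighted average. Equal weights
give the strong law. Weights built from the step sizes reduce the
convergence of each temperature to a scalar inequality.

The ingredients have a history. Replacing $F$ by a Ces\`aro mean of its
iterates is Breiman's device for homogeneous chains \cite{breiman}, and
fixed horizons also underlie the weak law for adaptive chains in
\cite{rr}. Borkar \cite{borkar} treats stochastic approximation with merely
continuous kernels, through occupation measures. The link between
stochastic approximation and weighted averages of the noise is studied by
Wang, Chong and Kulkarni \cite{wck}. Our maximum principle is an a priori
form of the classical bound on Poisson solutions \cite{nummelin,gm}. The
random-walk drift inequality is due to Jarner and Hansen \cite{jh}, with a
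uniform version in \cite{am}; we include a short variant of their proof.
From \cite{mmv} we keep the symmetric drift function, a formula for the
mean swap rate and the induction over levels. None of these results is
assumed below. Beyond basic analysis, we use only Kronecker's lemma and the
almost sure convergence of $L^2$-bounded martingales.

Section \ref{sec:alg} recalls the algorithm, Section \ref{sec:theory}
states the results, and Section \ref{sec:proofs} contains the proofs.

\section{Algorithm}\label{sec:alg}

\subsection{Parallel tempering algorithm}

Let $\Xset=\R^d$ and $L\ge2$. The target $\pi$ will be positive and
bounded. Only its ratios enter the algorithm, so we rescale it to have
$\sup\pi=1$, and put
\[
  Z(\beta)\eqdef\int\pi^\beta(x)\,\ud x,\qquad
  \pi_\beta\eqdef\pi^\beta/Z(\beta).
\]
A density and its measure are denoted by the same symbol. Given inverse
temperatures $1=\beta^{(1)}>\dots>\beta^{(L)}>0$ and covariance matrices
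$\Sigma^{(1)},\dots,\Sigma^{(L)}$, a step from
$\bx=x^{(1:L)}\in\Xset^L$ consists of two moves.
\begin{itemize}
\item The swap kernel $\bS$ draws $\ell$ uniformly from
$\{1,\dots,L-1\}$ and exchanges $x^{(\ell)}$ and $x^{(\ell+1)}$ with
probability
\begin{equation}\label{eq:swap}
  \varpi^{(\ell)}(\bx)\eqdef
  \Big(1\wedge\frac{\pi(x^{(\ell+1)})}{\pi(x^{(\ell)})}
  \Big)^{\beta^{(\ell)}-\beta^{(\ell+1)}}.
\end{equation}
\item The kernel $\bM$ then moves the coordinates independently, the
$\ell$th by $M_{\Sigma^{(\ell)},\beta^{(\ell)}}$. With $q_\Sigma$ the
$N(0,\Sigma)$ density and
$\alpha_\beta(x,y)\eqdef(1\wedge\pi(y)/\pi(x))^\beta$, this is the
Metropolis kernel
\begin{equation}\label{eq:rwm}
  M_{\Sigma,\beta}g(x)\eqdef g(x)+\int[g(x+z)-g(x)]\,
  \alpha_\beta(x,x+z)\,q_\Sigma(z)\,\ud z.
\end{equation}
\end{itemize}
Each move satisfies detailed balance for
$\bpi\eqdef\pi_{\beta^{(1)}}\otimes\dots\otimes\pi_{\beta^{(L)}}$, so
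$\bpi$ is invariant for $\bP\eqdef\bS\bM$.

\subsection{Adaptive parallel tempering algorithm}

The parameter $\theta=(\rho^{(1:L-1)},\Gamma^{(1:L)},T^{(1:L)})$
determines the temperatures and covariances by
\[
  \beta^{(\ell+1)}=\beta^{(\ell)}\exp\big(-\exp(\rho^{(\ell)})\big),
  \qquad \Sigma^{(\ell)}=\exp(T^{(\ell)})\,\Gamma^{(\ell)}.
\]
It ranges over the compact convex set $\Theta$ on which
$\rho^{(\ell)}\in[\underline\rho,\overline\rho]$,
$T^{(\ell)}\in[\underline T,\overline T]$, and $\Gamma^{(\ell)}$ is
symmetric with eigenvalues in $[\epsilon_0,1/\epsilon_0]$, for a given
$\epsilon_0\in(0,1]$. The Euclidean projections onto these constraint sets
are $\Pi_\rho$, $\Pi_T$ and $\Pi_\Gamma$. We write $\bP_\theta$,
$\bpi_\theta$ and $\varpi^{(\ell)}_\theta$ to show the dependence on
$\theta$. For a desired acceptance rate $\alpha^*\in(0,1)$, set
$H^{(\ell)}_\theta\eqdef\varpi^{(\ell)}_\theta-\alpha^*$.

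Start from $\bX_0$, $\mu_0^{(1:L)}\in\Xset^L$ and $\theta_0\in\Theta$. At
time $n\ge1$, a step with parameter $\theta_{n-1}$ leads from $\bX_{n-1}$
to $\bX_n$. Let $\alpha_n^{(\ell)}\in[0,1]$ be the acceptance probability
of the random-walk proposal made at level $\ell$ in this step. With
deterministic step sizes $\gamma_{n,i}\ge0$, of which $\gamma_{n,2}\le1$,
the updates are
\begin{align}
  \rho_n^{(\ell)}&=\Pi_\rho\big[\rho_{n-1}^{(\ell)}
     +\gamma_{n,1}H^{(\ell)}_{\theta_{n-1}}(\bX_n)\big],\label{eq:rho}\\
  \Gamma_n^{(\ell)}&=\Pi_\Gamma\big[(1-\gamma_{n,2})\Gamma_{n-1}^{(\ell)}
     +\gamma_{n,2}(X_n^{(\ell)}-\mu_{n-1}^{(\ell)})
      (X_n^{(\ell)}-\mu_{n-1}^{(\ell)})^{\top}\big],\notag\\
  \mu_n^{(\ell)}&=(1-\gamma_{n,2})\mu_{n-1}^{(\ell)}
     +\gamma_{n,2}X_n^{(\ell)},\notag\\
  T_n^{(\ell)}&=\Pi_T\big[T_{n-1}^{(\ell)}
     +\gamma_{n,3}(\alpha_n^{(\ell)}-\alpha^*)\big].\notag
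\end{align}

\section{Theoretical results}\label{sec:theory}

\subsection{Definitions and assumptions}

Let $\F_n$ be generated by the initial values and all draws in the first
$n$ steps. Given $\F_n$, the law of $\bX_{n+1}$ is
$\bP_{\theta_n}(\bX_n,\cdot)$. Put
$\gamma_n\eqdef\gamma_{n,1}+\gamma_{n,2}+\gamma_{n,3}$. Let $\B$ be the
space of bounded measurable functions on $\Xset^L$, with the supremum norm
$\|\cdot\|$. The letter $K$ denotes finite constants, which may change from
line to line.

The assumption on the target is that of \cite{mmv}.
\begin{itemize}
\item[(\textbf{A1})] The function $\pi$ is positive, bounded and
differentiable, and
\[
  \lim_{|x|\to\infty}\frac{x}{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad
  \limsup_{|x|\to\infty}\frac{x}{|x|}\cdot
  \frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0.
\]
\end{itemize}
Fix a lower bound $\beta_0>0$ for $\beta^{(L)}$ on $\Theta$, and define
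\[
  W_s(\bx)\eqdef\sum_{\ell=1}^L\pi^{-s}(x^{(\ell)}),\qquad s>0.
\]
The drift function $\mathbf V_{\beta_0}$ of \cite{mmv} is $W_{\beta_0/2}$.
The first limit in (A1), used along rays, gives $\pi(x)\le Ke^{-|x|}$.
Hence $Z$ is finite on $(0,\infty)$ and $|\bx|^2\le KW_s(\bx)$. Since
$\pi\le1$, we also have $W_s\ge1$ and
\begin{equation}\label{eq:piW}
  \sup_{\theta\in\Theta}\bpi_\theta(W_s)\le LZ(\beta_0-s)/Z(1)<\infty,
  \qquad 0<s<\beta_0.
\end{equation}

\subsection{Stability and continuity of parallel tempering kernels}

We need three facts about the kernels. The second says that a nearly
harmonic function is nearly constant.

\begin{proposition}\label{prop:kernel}
Assume \textup{(A1)} and let $0<s<\beta_0$.
\begin{enumerate}[\upshape(i)]
\item There are $\lambda\in(0,1)$ and $b\in(0,\infty)$ such that
$\bP_\theta W_s\le\lambda W_s+b$ for all $\theta\in\Theta$.
\item There is $K<\infty$ such that, for all $\theta\in\Theta$ and
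$g\in\B$,
\[
  |g-\bpi_\theta(g)|\le K\,\|g-\bP_\theta g\|\,W_s.
\]
\item The maps $\theta\mapsto H^{(\ell)}_\theta\in\B$ are continuous, and
$\theta\mapsto\bP_\theta$ is continuous for the operator norm on $\B$.
\end{enumerate}
\end{proposition}

\subsection{Strong law of large numbers}

Consider deterministic weights $a_n\in[0,1)$ such that
\begin{equation}\label{eq:weights}
  \sum_{n\ge1}a_n=\infty,\qquad
  \sum_{n\ge1}\big(a_n^2+|a_{n+1}-a_n|+a_n\gamma_n\big)<\infty.
\end{equation}
The weighted averages of a real sequence $\xi=(\xi_n)_{n\ge1}$ are defined
by
\begin{equation}\label{eq:average}
  A_0\xi\eqdef0,\qquad A_n\xi\eqdef(1-a_n)A_{n-1}\xi+a_n\xi_n.
\end{equation}
Both main theorems rest on the following result.

\begin{theorem}\label{thm:weighted}
Assume \textup{(A1)} and \eqref{eq:weights}. Let $\theta\mapsto F_\theta$
be continuous from $\Theta$ to $\B$, and put
\[
  \xi_n\eqdef F_{\theta_{n-1}}(\bX_n)-\bpi_{\theta_{n-1}}(F_{\theta_{n-1}}).
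\]
Then $A_n\xi\to0$ almost surely.
\end{theorem}

Ordinary averages correspond to $a_n=1/(n+1)$, for which
\eqref{eq:weights} amounts to the next condition.
\begin{itemize}
\item[(\textbf{A2})] $\sum_{n\ge1}\gamma_n/n<\infty$.
\end{itemize}

\begin{theorem}\label{thm:slln}
Assume \textup{(A1)} and \textup{(A2)}. Let $f:\Xset^L\to\R$ be measurable,
with $|f|\le KW_{\beta_0/2}^\alpha$ for some $\alpha\in(0,1)$. Then
\[
  \frac1n\sum_{i=1}^n\big[f(\bX_i)-\bpi_{\theta_{i-1}}(f)\big]
  \longrightarrow0\quad\text{a.s.}
\]
In particular, $n^{-1}\sum_{i=1}^nf(\bX_i)\to\lim_n\bpi_{\theta_n}(f)$
almost surely on the event that the latter limit exists.
\end{theorem}

\subsection{Convergence of temperature adaptation}

The mean increment in \eqref{eq:rho} is governed by
\[
  h^{(\ell)}(\rho^{(1:\ell)})\eqdef\bpi_\theta(H^{(\ell)}_\theta).
\]
The right side depends only on $\rho^{(1:\ell)}$, and it makes sense for
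every $\rho^{(1:\ell)}\in\R^\ell$.

\begin{proposition}\label{prop:root}
Assume \textup{(A1)}. Each $h^{(\ell)}$ is continuous on $\R^\ell$, and
decreases strictly from $1-\alpha^*$ to $-\alpha^*$ as its last argument
runs through $\R$. Consequently, $h^{(1)},\dots,h^{(L-1)}$ have exactly one
common zero $\hat\brho\in\R^{L-1}$.
\end{proposition}

To take the constraints into account, define $\brho_*$ recursively by
\[
  \rho_*^{(\ell)}\eqdef\Pi_\rho\big[\text{the zero of }
  h^{(\ell)}(\rho_*^{(1:\ell-1)},\,\cdot\,)\big],\qquad 1\le\ell\le L-1.
\]
The condition on the step sizes is now \eqref{eq:weights} with
$\gamma_{n,1}$ in place of $a_n$.
\begin{itemize}
\item[(\textbf{A3})] $\sum_n\gamma_{n,1}=\infty$,
$\sum_n\gamma_{n,1}\gamma_n<\infty$ and
$\sum_n|\gamma_{n+1,1}-\gamma_{n,1}|<\infty$.
\end{itemize}

\begin{theorem}\label{thm:temp}
Assume \textup{(A1)} and \textup{(A3)}. Then $\rho_n^{(1:L-1)}\to\brho_*$
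almost surely. If $\underline\rho\le\hat\rho^{(\ell)}\le\overline\rho$ for
all $\ell$, the limit is $\hat\brho$.
\end{theorem}

\begin{remark}
Theorems \ref{thm:slln} and \ref{thm:temp} contain Theorems 5 and 10 of
\cite{mmv}. Those statements assume in addition that
$\E W_{\beta_0/2}(\bX_0)<\infty$ and that all three series
$\sum_n\gamma_{n,i}$ diverge. The second also requires
$\underline\rho<\hat\rho^{(\ell)}<\overline\rho$. The intermediate theorems
of \cite{mmv} on geometric ergodicity and Lipschitz continuity are neither
used nor reproved here.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:kernel}}

As $\theta$ ranges over $\Theta$, the inverse temperatures stay in
$[\beta_0,1]$ and the covariances stay in a compact set of positive
definite matrices. Thus the densities $q_\Sigma$ are uniformly bounded,
tight, and uniformly bounded away from zero on every ball.

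\begin{proof}[Proof of \textup{(i)}]
Put $w\eqdef\pi^{-s}$, $D_x(z)\eqdef\log\pi(x+z)-\log\pi(x)$ and
$c\eqdef s\wedge(\beta_0-s)$. Considering the two signs of $t$ separately,
we see that
\[
  (e^{-st}-1)(1\wedge e^{\beta t})\le e^{-c|t|}-\ind_{\{t\ge0\}},
  \qquad\beta\ge\beta_0.
\]
Therefore, by \eqref{eq:rwm},
\begin{equation}\label{eq:ratio}
  \frac{M_{\Sigma,\beta}w(x)}{w(x)}\le
  1+\int e^{-c|D_x(z)|}q_\Sigma(z)\,\ud z
   -\int_{\{D_x\ge0\}}q_\Sigma(z)\,\ud z.
\end{equation}

By (A1), $|\nabla\log\pi(y)|\to\infty$ as $|y|\to\infty$, and there is
$\kappa\in(0,1/3)$ such that
$(y/|y|)\cdot\nabla\log\pi(y)\le-3\kappa|\nabla\log\pi(y)|$ for large
$|y|$. Let $B_x$ be the ball with centre $-x/|x|$ and radius $\kappa$, and
fix $R\ge2$. For large $|x|$, every $v\in B_x$ lies within $2\kappa$ of
$-(x+z)/|x+z|$ whenever $|z|\le R$. For such $v$ and $z$,
\begin{equation}\label{eq:slope}
  v\cdot\nabla D_x(z)\ge m_R(x)\eqdef
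  \kappa\inf_{|y-x|\le R}|\nabla\log\pi(y)|,
\end{equation}
and $m_R(x)\to\infty$ as $|x|\to\infty$.

Use \eqref{eq:slope} with $R=2$ on the segment from $0$ to $v$. It shows
that $D_x\ge0$ on $B_x$. So for large $|x|$, the last integral in
\eqref{eq:ratio} is at least some $p\in(0,1)$ independent of $x$ and
$\Sigma$.

Next take $v=-x/|x|$. On each chord of $\{|z|\le R\}$ in this direction,
$D_x$ has slope at least $m_R(x)$. Thus $|D_x(z)|\ge m_R(x)|z-z_0|$ on the
chord, where $z_0$ minimises $|D_x|$ on it. Fubini's theorem gives
\[
  \int_{|z|\le R}e^{-c|D_x(z)|}\,\ud z\le\frac{2(2R)^{d-1}}{c\,m_R(x)}
  \longrightarrow0 .
\]
As $R$ is arbitrary and the $q_\Sigma$ are bounded and tight, the first
integral in \eqref{eq:ratio} tends to zero uniformly in $\Sigma$.

The ratio in \eqref{eq:ratio} is therefore at most $\lambda\eqdef1-p/2$
outside a fixed ball. Inside the ball, the ratio is at most $2$ and $w$ is
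bounded. Summing over the levels gives $\bM W_s\le\lambda W_s+b$. Swaps do
not change $W_s$, so the same bound holds for $\bS\bM$.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Choose a closed ball $B$ of positive radius outside which
$(1-\lambda)w\ge b+2$. Let $\nu$ be the uniform distribution on
$\Cset\eqdef B^L$. Swaps preserve $\Cset$, and
$\alpha_\beta(x,y)q_\Sigma(y-x)$ is uniformly bounded away from zero for
$x,y\in B$. Together with (i), this yields $\delta>0$ such that, for all
$\theta$,
\begin{equation}\label{eq:small}
  \bP_\theta(\bx,\cdot)\ge\delta\ind_{\Cset}(\bx)\,\nu,\qquad
  \bP_\theta W_s\le W_s-2+(b+2)\ind_{\Cset}.
\end{equation}

By scaling, it suffices to show that $\|g-\bP_\theta g\|\le1$ implies
$|g-\bpi_\theta(g)|\le KW_s$. Put $t\eqdef\sup(g-W_s)$ and
$\varphi\eqdef t+W_s-g$. Then $\inf\varphi=0$ and
$\bP_\theta\varphi\le\varphi-1+(b+2)\ind_{\Cset}$. At a point $\bx$ where
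$\varphi(\bx)<1$, we get
\[
  \delta\ind_{\Cset}(\bx)\,\nu(\varphi)\le\bP_\theta\varphi(\bx)
  <(b+2)\ind_{\Cset}(\bx).
\]
This forces $\bx\in\Cset$ and $\nu(\varphi)<(b+2)/\delta$. Since
$g\le t+W_s$ and $t\le\nu(\varphi)+\nu(g)$, it follows that
\[
  g-\nu(g)\le W_s+(b+2)/\delta.
\]
The same holds for $-g$, so $|g-\nu(g)|\le KW_s$. Integrating this against
$\bpi_\theta$ and using \eqref{eq:piW} bounds $|\bpi_\theta(g)-\nu(g)|$ by
a constant, which completes the proof.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Each acceptance probability in \eqref{eq:swap} and \eqref{eq:rwm} has the
form $z^{c(\theta)}$, where $z\in[0,1]$ does not depend on $\theta$ and $c$
is positive and continuous. The map $(z,\theta)\mapsto z^{c(\theta)}$ is
uniformly continuous on the compact set $[0,1]\times\Theta$. This settles
the claim for $H^{(\ell)}$ and for $\bS$. By \eqref{eq:rwm}, two Metropolis
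updates of one coordinate differ in operator norm by at most
\[
  2\sup|\alpha_\beta-\alpha_{\beta'}|
  +2\int|q_\Sigma(z)-q_{\Sigma'}(z)|\,\ud z,
\]
and the integral tends to zero as $\Sigma'\to\Sigma$ by dominated
convergence. Finally, $\bP_\theta$ is the product of $\bS$ and $L$ such
updates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weighted}}

All our conclusions are almost sure statements. Conditioning on $\F_0$, we
may thus take the initial values to be deterministic from now on.

The average $A_n\xi$ is a combination of $\xi_1,\dots,\xi_n$ with
non-negative coefficients of sum at most one. Explicitly,
\[
  A_n\xi=\frac1{\tau_n}\sum_{i=1}^n\tau_ia_i\xi_i,\qquad
  \tau_n\eqdef\prod_{i=1}^n(1-a_i)^{-1}\uparrow\infty .
\]
Write $\xi_n\sim\zeta_n$ if $A_n(\xi-\zeta)\to0$ almost surely. Kronecker's
lemma states that
\begin{equation}\label{eq:kronecker}
  \xi_n\sim0\quad\text{whenever}\quad
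  \sum_na_n\xi_n\ \text{converges almost surely.}
\end{equation}

\begin{lemma}\label{lem:shift}
If $(U_n)$ is adapted and $\sup_n\E U_n^2<\infty$, then
$U_n\sim\E[U_{n+1}\mid\F_n]$.
\end{lemma}

\begin{proof}
The series $\sum_na_n(U_{n+1}-\E[U_{n+1}\mid\F_n])$ is an $L^2$-bounded
martingale, so it converges almost surely. So does
\[
  \sum_{n=1}^Na_n(U_n-U_{n+1})
  =a_1U_1+\sum_{n=2}^N(a_n-a_{n-1})U_n-a_NU_{N+1},
\]
because $\sum_n|a_n-a_{n-1}||U_n|$ and $\sum_na_n^2U_{n+1}^2$ have finite
means. By \eqref{eq:kronecker},
$U_n\sim U_{n+1}\sim\E[U_{n+1}\mid\F_n]$.
\end{proof}

The next lemma says that, on average, the state stays bounded and the
parameter stops moving.

\begin{lemma}\label{lem:stable}
Let $0<s<\beta_0/2$ and $V_n\eqdef W_s(\bX_n)$. With $\lambda$ and $b$ from
Proposition \ref{prop:kernel},
\[
  \limsup_{n\to\infty}A_nV\le\frac b{1-\lambda}\quad\text{a.s.},
  \qquad\text{and}\qquad|\theta_n-\theta_{n-1}|\sim0.
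\]
\end{lemma}

\begin{proof}
We have $W_s^2\le LW_{2s}$. Iterating Proposition \ref{prop:kernel}(i) with
exponent $2s$ therefore gives $\sup_n\E V_n^2<\infty$. With exponent $s$,
the same inequality reads
\[
  (1-\lambda)V_n\le b+V_n-\E[V_{n+1}\mid\F_n],
\]
and Lemma \ref{lem:shift} proves the first claim.

Since $|\bx|^2\le KW_s(\bx)$, the $X_n^{(\ell)}$ are bounded in $L^2$. So
are the $\mu_n^{(\ell)}$, which are convex combinations of
$\mu_0^{(\ell)},X_1^{(\ell)},\dots,X_n^{(\ell)}$ with deterministic
coefficients. Projections onto convex sets do not increase distances, so
\[
  \E|\theta_n-\theta_{n-1}|\le K\gamma_n\Big(1+\sum_{\ell=1}^L
  \E|X_n^{(\ell)}-\mu_{n-1}^{(\ell)}|^2\Big)\le K\gamma_n.
\]
By \eqref{eq:weights}, $\sum_na_n|\theta_n-\theta_{n-1}|$ has finite mean,
and \eqref{eq:kronecker} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
A continuous map $G:\Theta\to\B$ is bounded and uniformly continuous. For
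each $\epsilon>0$ there is thus $K_\epsilon<\infty$ with
\[
  \|G_\theta-G_{\theta'}\|\le\epsilon+K_\epsilon|\theta-\theta'|,
  \qquad\theta,\theta'\in\Theta.
\]
By Lemma \ref{lem:stable}, $G_{\theta_n}(\bX_n)\sim
G_{\theta_{n-1}}(\bX_n)$. This applies in particular to
$G_\theta=\bP_\theta F_\theta$, which is continuous by Proposition
\ref{prop:kernel}(iii). Taking $U_n=F_{\theta_{n-1}}(\bX_n)$ in Lemma
\ref{lem:shift}, we obtain
\[
  F_{\theta_{n-1}}(\bX_n)\sim\bP_{\theta_n}F_{\theta_n}(\bX_n)
  \sim\bP_{\theta_{n-1}}F_{\theta_{n-1}}(\bX_n).
\]
We can repeat this with $\bP_\theta F_\theta$ in place of $F_\theta$, and
so on. Hence, for every fixed $m\ge1$,
\[
  F_{\theta_{n-1}}(\bX_n)\sim g_{\theta_{n-1}}(\bX_n),\qquad\text{where}
  \quad g_\theta\eqdef\frac1m\sum_{j=0}^{m-1}\bP_\theta^jF_\theta .
\]
Now $\bpi_\theta(g_\theta)=\bpi_\theta(F_\theta)$ and
$g_\theta-\bP_\theta g_\theta=(F_\theta-\bP_\theta^mF_\theta)/m$. Fix
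$s\in(0,\beta_0/2)$. Proposition \ref{prop:kernel}(ii) gives
$|g_\theta-\bpi_\theta(F_\theta)|\le KW_s/m$, with $K$ independent of
$\theta$ and $m$. By Lemma \ref{lem:stable},
\[
  \limsup_{n\to\infty}|A_n\xi|\le\frac Km\,\frac b{1-\lambda}
  \quad\text{a.s.}
\]
It remains to let $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slln}}

Take $a_n=1/(n+1)$, so that $A_n\xi=(n+1)^{-1}\sum_{i=1}^n\xi_i$. For
bounded $f$, the claim is Theorem \ref{thm:weighted} with $F_\theta=f$.

In general, pick $s$ with $\alpha\beta_0/2<s<\beta_0/2$. Then
$|f|\le KW_s^r$ with $r\eqdef\alpha\beta_0/(2s)<1$. For $\epsilon>0$, the
function $f\ind_{\{|f|>\epsilon W_s\}}$ is therefore bounded, and it
differs from $f$ by at most $\epsilon W_s$. The bounded case and Lemma
\ref{lem:stable} give, almost surely,
\[
  \limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^n
  \big[f(\bX_i)-\bpi_{\theta_{i-1}}(f)\big]\Big|
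  \le\epsilon\Big(\frac b{1-\lambda}+\sup_\theta\bpi_\theta(W_s)\Big).
\]
By \eqref{eq:piW}, the right side tends to zero with $\epsilon$. \qed

\subsection{Proof of Proposition \ref{prop:root}}

We have
$h^{(\ell)}(\rho^{(1:\ell)})=\tilde h(\beta^{(\ell+1)},\beta^{(\ell)})
-\alpha^*$, where
\[
  \tilde h(u,v)\eqdef\iint\Big(1\wedge\frac{\pi(y)}{\pi(x)}\Big)^{v-u}
  \pi_v(x)\pi_u(y)\,\ud x\,\ud y,\qquad0<u\le v\le1.
\]
This function is continuous by dominated convergence, and
$\tilde h(v,v)=1$. As $\rho^{(\ell)}$ runs through $\R$, the value
$\beta^{(\ell+1)}$ decreases strictly from $\beta^{(\ell)}$ to $0$. So we
fix $v$ and show that $\tilde h(u,v)$ increases strictly in $u$ and tends
to zero as $u\to0$.

The integrand equals $\pi_v(x)\pi_u(y)$ where $\pi(y)\ge\pi(x)$, and
$\pi_v(y)\pi_u(x)$ elsewhere. Exchanging $x$ and $y$ in the second region
gives the formula of \cite{mmv},
\[
  \tilde h(u,v)=\pi_u(\psi),\qquad
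  \psi(y)\eqdef\pi_v\{\pi\le\pi(y)\}+\pi_v\{\pi<\pi(y)\}.
\]
If $\pi(z)<\pi(y)$, the set $\{\pi(z)<\pi<\pi(y)\}$ is open and non-empty,
so $\psi(z)<\psi(y)$. As $\pi$ is continuous and not constant, it follows
that, for $t>0$,
\begin{multline*}
  \pi_{u+t}(\psi)-\pi_u(\psi)\\
  =\frac{Z(u)}{2Z(u+t)}\iint[\psi(y)-\psi(z)]\,[\pi^t(y)-\pi^t(z)]\,
  \pi_u(\ud y)\,\pi_u(\ud z)>0.
\end{multline*}
As $u\to0$, monotone convergence gives $Z(u)\to\infty$, so the density
$\pi_u\le1/Z(u)$ tends to zero uniformly. Since $\psi$ is bounded and
vanishes at infinity, $\pi_u(\psi)\to0$.

The equations $h^{(1)}=0,\dots,h^{(L-1)}=0$ now determine the coordinates
of $\hat\brho$ one after another. \qed

\subsection{Proof of Theorem \ref{thm:temp}}

The weights $a_n\eqdef\gamma_{n,1}\wedge\frac12$ satisfy
\eqref{eq:weights}, and $a_n=\gamma_{n,1}$ for large $n$. We argue by
induction on $\ell$. Suppose that
$\rho_n^{(1:\ell-1)}\to\rho_*^{(1:\ell-1)}$ almost surely, which is no
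assumption when $\ell=1$. Put $r_n\eqdef\rho_n^{(\ell)}$,
$r_*\eqdef\rho_*^{(\ell)}$,
$h_n\eqdef h^{(\ell)}(\rho_n^{(1:\ell)})$ and
\[
  \xi_n\eqdef H^{(\ell)}_{\theta_{n-1}}(\bX_n)-h_{n-1},\qquad
  e_n\eqdef A_n\xi,\qquad y_n\eqdef r_n-e_n.
\]
By Proposition \ref{prop:kernel}(iii) and Theorem \ref{thm:weighted},
$e_n\to0$ almost surely. Fix an outcome on which both convergences hold.

We show that $\limsup_nr_n\le r_*$. This is trivial if
$r_*=\overline\rho$. Otherwise $r_*$ is at least the zero of
$h^{(\ell)}(\rho_*^{(1:\ell-1)},\cdot)$, so for any $\epsilon>0$,
\[
  c\eqdef-\tfrac12h^{(\ell)}(\rho_*^{(1:\ell-1)},r_*+\epsilon)>0.
\]
Let $n$ be large and suppose that $y_{n-1}>r_*+2\epsilon$. Then
$r_{n-1}>r_*+\epsilon$, and Proposition \ref{prop:root} together with the
induction hypothesis gives
\[
  h_{n-1}+e_{n-1}\le
  h^{(\ell)}(\rho_{n-1}^{(1:\ell-1)},r_*+\epsilon)+e_{n-1}\le-c.
\]
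Also $|H^{(\ell)}|\le1$ and $a_n<\epsilon$, so the point projected in
\eqref{eq:rho} exceeds $\underline\rho$, and the projection cannot raise
it. Thus $r_n\le r_{n-1}+a_n(h_{n-1}+\xi_n)$. Subtracting the identity
$e_n=e_{n-1}+a_n(\xi_n-e_{n-1})$ from \eqref{eq:average} cancels the noise:
\begin{equation}\label{eq:descent}
  y_n\le y_{n-1}+a_n(h_{n-1}+e_{n-1})\le y_{n-1}-ca_n.
\end{equation}
Because $\sum_na_n=\infty$, it follows that $y_n\le r_*+2\epsilon$
infinitely often. Moreover $|y_n-y_{n-1}|\le\epsilon$ for large $n$, and by
\eqref{eq:descent} the sequence cannot increase from a value above
$r_*+2\epsilon$. Hence $y_n\le r_*+3\epsilon$ eventually. Since $e_n\to0$
and $\epsilon$ is arbitrary, $\limsup_nr_n\le r_*$.

The same argument with the inequalities reversed gives
$\liminf_nr_n\ge r_*$, which completes the induction. Finally, if every
$\hat\rho^{(\ell)}$ lies in $[\underline\rho,\overline\rho]$, the
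projections in the definition of $\brho_*$ have no effect, and
$\brho_*=\hat\brho$. \qed

\end{document}
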